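# Stein's Paradox in Linear Bandits: When a Hint Is Exactly Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stochastic linear bandit algorithm can profit from an untrusted guess of the optimal action without increasing even the leading constant of its optimal regret. For every action set whose support function is twice continuously differentiable and nonzero on the parameter set, this is possible if and only if the Hessian of that function has rank at least three at the hint. On the unit ball the condition is $d\ge4$. There we give a simple algorithm with the optimal regret $(d-1+o(1))\sqrt T$ and with regret at most $C\sqrt T$ to the hint, for a universal constant $C$. We also describe the attainable trade-offs by a Schrödinger inequality and compute the value of a hint in high dimension. Finally, when the norm of the parameter is known and $d\ge4$, a hint can be used at an additive cost over the exact finite-horizon minimax regret that tends to zero. The optimal exponent of this decay is $(d-3)/4$.

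## 1 Introduction

A learner often starts with a guess of the best action, taken from an earlier task or a deployed baseline. Using the guess seems to require a sacrifice, since an algorithm that favors one action should be slower to find the others. For multi-armed bandits, Lattimore (2015) determined the size of this sacrifice up to constants.

Cutkosky, Dann, Das and Zhang (2022) found that linear bandits on the unit ball behave differently. Their algorithm has regret $\tilde O(\sqrt T)$ to a hint and $\tilde O(d\sqrt T)$ to the best action, and in this sense the hint is free. A comparison of rates, however, cannot tell a hint that costs nothing from one that multiplies the worst-case regret by a thousand. Their algorithm first pays for a test of the hint and, if the hint fails, starts learning afresh.

This leaves the basic question open. *Can a learner gain from a good hint while remaining as good in the worst case as the best possible algorithm? If so, on which action sets?*

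### 1.1 Our Contributions

The answer is governed by the threshold in Stein's paradox: shrinking a Gaussian estimate toward an arbitrary point improves it everywhere in three or more dimensions, and cannot do so in one or two. A bandit algorithm also chooses its data and learns while it exploits. We show that this freedom leaves the threshold unchanged but greatly increases the gain. On the ball, shrinking the estimate saves at most half of the regret. Ending exploration early as well saves a factor of order $d$.

Our results are as follows.

- **A geometric criterion.** A hint is exactly free if and only if the Hessian of the support function has rank at least three (Theorems 2 and 3). Otherwise every constant-factor gain costs $\Omega(\sqrt T)$ on some instance.
- **Dimension-free regret at no cost.** On the ball, one algorithm has regret $\min\{Tr_h+C\sqrt T,\ (d-1)\sqrt T\}+o(\sqrt T)$, where $r_h$ is the regret of one play of the hint. The constant $d-1$ is optimal (Theorem 5).
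- **The Pareto frontier.** A profile $D$ of savings can be attained only if $-2\Delta-D\ge0$. Conversely, this condition makes a Gaussian smoothing of $D$ attainable (Theorem 6). In high dimension we find the optimal regret as an explicit function of the hint's quality (Theorem 7).
- **A vanishing price.** With known norm and $d\ge4$, a constant-factor gain is possible while exceeding the exact minimax regret by $O(T^{-\alpha})$, for any $\alpha<(d-3)/4$. No exponent above $(d-3)/4$ is possible (Theorem 8).

All results concern expected regret under Gaussian noise, for a known horizon $T\to\infty$. They complement the finite-time, high-probability bounds of Cutkosky et al.

### 1.2 Related work

#### 1.2.1 Hints, Baselines and Model Selection

The closest work is Cutkosky et al. (2022). The idea of checking a hint along a few fixed random directions is theirs, and they raise the question of other geometries. Müller et al. (2025) protect a baseline of full support in adversarial bandits. Zhu and Nowak (2022) study Pareto frontiers for model selection. These works compare rates. We know of no earlier result showing that a hint is compatible with the optimal constant.

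#### 1.2.2 Curved Action Sets

Rusmevichientong and Tsitsiklis (2010) and Zhang, Hadiji and Combes (2025) determine the regret on balls and ellipsoids up to constant factors, using explicit exploration. Our statements need the exact constant as a benchmark, so we derive it along the way. It is the value of a design problem in the style of Graves and Lai (1997). Our dual constraint is the regret price of information used by Ma, Cai and Wei (2026). Keskin and Zeevi (2014) used the van Trees inequality to bound regret from below.

#### 1.2.3 Shrinkage Estimation

We use the estimator of James and Stein (1961) and the risk identity of Stein (1981). The link between admissibility and recurrence is due to Brown (1971), and Bickel (1983) studied minimax estimation subject to doing well at one point. Theorem 8 follows the strategy of Brown (1966) for improving an invariant procedure. The added difficulty is that changing a bandit algorithm's actions also changes its later observations.

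## 2 Problem Setting and Notation

The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. In round $t$ the learner plays $a_t$ and sees $y_t=\langle\theta,a_t\rangle+\xi_t$, where the $\xi_t$ are independent $N(0,1)$. Let
$$s(\theta)=\max_{a\in\mathcal A}\langle\theta,a\rangle,\qquad r_\theta(a)=s(\theta)-\langle\theta,a\rangle,\qquad \mathrm{Reg}^\theta(T)=\mathbb E\sum_{t\le T}r_\theta(a_t).$$
The parameter lies in a compact set $\Theta$. We assume that $s$ is $C^2$ and nonzero on a neighborhood of $\Theta$. The optimal action is then $a^\star(\theta)=\nabla s(\theta)$. We write $H_\theta=\nabla^2s(\theta)$ and note that $H_\theta\theta=0$.

**Initial action hint.** The learner is given $h\in\mathcal A$. Put $r_h=r_\theta(h)$. The hint-based regret is $\mathrm{Reg}_h^\theta(T)=\mathrm{Reg}^\theta(T)-Tr_h$.

**Benchmark.** A *design* is a finitely supported measure $\lambda\ge0$ on $\mathcal A$ for which $V_\lambda=\int aa^\top d\lambda$ is invertible. Define
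$$J(\lambda,\theta)=\int r_\theta\,d\lambda+\tfrac12\operatorname{tr}(H_\theta V_\lambda^{-1}),\qquad c(\theta)=\inf_\lambda J(\lambda,\theta).$$
An algorithm is *efficient* if $\mathrm{Reg}^\theta(T)\le(c(\theta)+o(1))\sqrt T$ uniformly on $\Theta$. We will see that efficient algorithms exist and that $c$ cannot be lowered on any open set.

**Objective.** Let $\theta_0$ be an interior point of $\Theta$ and let $h=a^\star(\theta_0)$. The hint is *exactly free at $\theta_0$* if there are an efficient algorithm, a neighborhood $B$ of $\theta_0$ and a $\delta>0$ such that
$$\sup_{\theta\in B}\mathrm{Reg}^\theta_h(T)\le(c(\theta_0)-\delta)\sqrt T\qquad\text{for all large }T.$$

**Additional notation.** $P_x^\perp$ is the projection onto $x^\perp$. On the unit ball we put $n=d-1$, take $\|h\|=1$, and use $\Theta=\{1/4\le\|\theta\|\le1\}$, except in Section 6. There $H_\theta=P_\theta^\perp/\|\theta\|$. We let $\mu_T(\theta)\in h^\perp\cong\mathbb R^n$ be a vector pointing along $P_h^\perp\theta$ with $\frac12\|\mu_T(\theta)\|^2=\sqrt T\,r_h$.

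## 3 Regret Lower Bounds

Call a matrix $U$ *feasible at $\theta$* if $\|Ua\|^2\le2r_\theta(a)$ for all $a\in\mathcal A$. Lemma 9 shows that $c$ is continuous and that, for any factorization $H_\theta=GG^\top$,
$$c(\theta)=\max\{\operatorname{tr}(UG):U\text{ feasible at }\theta\}.\tag{1}$$
The next theorem bounds how much prior knowledge can save.

**Theorem 1.** *Let $H_{\theta_0}=GG^\top$, let $U$ be feasible at $\theta_0$, and let $f\in C_c^\infty(\mathbb R^d)$ satisfy $\int f^2=1$. Then, uniformly over algorithms,*
$$\frac1{\sqrt T}\int\mathrm{Reg}^{\theta_0+T^{-1/4}\mu}(T)\,f(\mu)^2\,d\mu\ \ge\ \operatorname{tr}(UG)-2\int\|U\nabla f\|^2-o(1).$$

Dilating $f$ shows that the worst regret in any neighborhood of $\theta_0$ is at least $(c(\theta_0)-o(1))\sqrt T$. On the ball, $U=\|\theta\|^{1/2}P_\theta^\perp$ is feasible and gives $c\ge d-1$.

**Theorem 2.** *Suppose $\operatorname{rank}H_{\theta_0}\le2$ and $h=a^\star(\theta_0)$. For every $\delta>0$ there are $\delta',K>0$ such that the following holds for large $T$. If $\mathrm{Reg}_h^\theta(T)\le(c(\theta_0)-\delta)\sqrt T$ whenever $\|\theta-\theta_0\|\le KT^{-1/4}$, then one such $\theta$ has $\mathrm{Reg}^\theta(T)>(c(\theta_0)+\delta')\sqrt T$. In particular, the hint is not exactly free.*

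Both proofs are in Appendix A.

## 4 Algorithms for Linear Bandits with an Action Hint

### 4.1 General Action Sets

**Theorem 3.** *An efficient algorithm always exists. If $\operatorname{rank}H_{\theta_0}\ge3$, then $h=a^\star(\theta_0)$ is exactly free at $\theta_0$.*

The algorithm explores with a nearly optimal design, shrinks three curved coordinates of its estimate toward the hint, and commits. Appendix B contains the proofs for this section and the next.

Theorems 2 and 3 decide the question for every hint. On a Euclidean ball, a hint is exactly free if and only if $d\ge4$. On an $\ell_p$ ball with $1<p<2$, the rank is one less than the number of nonzero coordinates of $h$. So a hint is exactly free there if and only if it has at least four nonzero coordinates.

### 4.2 The Unit Ball

We reduce the problem to a *Gaussian game* with an unknown $\mu\in\mathbb R^n$. A procedure makes a bounded number of adaptive queries $p$ with $\|p\|\le1$. Each query costs $\|p\|^2/2$ and returns $\langle\mu,p\rangle+N(0,1)$. The procedure then outputs $\hat\mu$ and pays $\|\hat\mu-\mu\|^2/2$. Its risk $\mathcal R(\mu)$ is the expected total payment. The *plain* procedure queries an orthonormal basis and outputs the answers. It has risk $n$.

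**Lemma 4.** *Let $F:\mathbb R^n\to\mathbb R$ be continuous, with a finite limit $F(\infty)\ge n$. If a procedure has risk at most $F$, then some bandit algorithm has $\mathrm{Reg}^\theta(T)\le(F(\mu_T(\theta))+o(1))\sqrt T$ uniformly on $\Theta$.*

With Theorem 1 and the plain procedure, this gives $c\equiv d-1$ on the ball.

In our main procedure, the test of the hint is the first part of the optimal exploration. Nothing is wasted when the hint is rejected. The only loss comes from accepting a bad hint, and the James–Stein gain covers it.

> **Algorithm 1 (StopOrShrink).** The integer $i_0$ is an absolute constant.
> 1. Draw a uniformly random orthonormal basis $p_1,\dots,p_n$. Query it in order, obtaining $X_1,X_2,\dots$
> 2. After $8^i$ queries, for each $i\ge i_0$ with $8^i\le\sqrt n$, compute $S_i=8^{-i}\sum_{j\le8^i}X_j^2$. If $S_i\le2.8+2^{-i}$, stop and output $0$, which corresponds to playing the hint.
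> 3. Otherwise finish all $n$ queries, set $X=\sum_jX_jp_j$, and output $\big(1-\frac{n-2}{\|X\|^2}\big)X$.

**Theorem 5 (Main Regret Bound).** *There is a universal constant $C$ such that, for every $d\ge2$ and every hint, an algorithm on the unit ball satisfies*
$$\mathrm{Reg}^\theta(T)\le\min\big\{Tr_h+C\sqrt T,\ (d-1)\sqrt T\big\}+O_d(T^{5/12})\qquad\text{for all }\theta\in\Theta.$$

By Theorem 1 of Cutkosky et al. (2022), the order $\sqrt T$ of the hint-based regret cannot be improved.

## 5 Other Trade-offs on the Pareto Frontier

We stay on the ball. Call $D:\mathbb R^n\to\mathbb R$ *attainable* if some algorithm has
$$\mathrm{Reg}^\theta(T)\le\big(d-1-D(\mu_T(\theta))+o(1)\big)\sqrt T\qquad\text{uniformly on }\Theta.$$
Positive values of $D$ are savings and negative values are costs.

**Theorem 6 (Pareto Frontier).** *Let $D$ be smooth and constant outside a compact set. If $D$ is attainable, then*
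$$\int Df^2\le2\int\|\nabla f\|^2\qquad\text{for all }f\in C_c^\infty(\mathbb R^n).\tag{2}$$
*Conversely, if (2) holds, then $\mu\mapsto\mathbb E\,D(\mu+Z)$ is attainable, where $Z\sim N(0,I_n)$.*

In high dimension the best regret is an explicit function of the hint's quality. Let $M=(d-1)\sqrt T$ and
$$\Phi(z)=\begin{cases}z,&z\le1/2,\\ 1-\dfrac1{4z},&z\ge1/2.\end{cases}$$

**Theorem 7 (Value of a Hint).**

*(a) Fix $z>0$. Every algorithm, even one that knows $z$, satisfies*
$$\liminf_{T\to\infty}\ \sup_{\theta:\,Tr_h\le zM}\frac{\mathrm{Reg}^\theta(T)}M\ge\Phi(z)-\varepsilon_d,\qquad\text{where }\varepsilon_d\to0\text{ as }d\to\infty.$$

*(b) One algorithm satisfies, uniformly on $\Theta$ and with a universal $C$,*
$$\frac{\mathrm{Reg}^\theta(T)}M\le\min\Big\{1,\ \Phi\Big(\frac{Tr_h}M\Big)+\frac C{\log d}\Big\}+o(1).$$

So for fixed $z=Tr_h/M\ge1/2$ and large $d$, the hint saves about $(d-1)^2/(4r_h)$. This holds even when playing the hint throughout would be much worse than ignoring it.

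## 6 Known Norm: A Vanishing Price

The results so far ignore terms of order $o(\sqrt T)$. When the norm is known we can remove this slack. Let $\mathcal A$ be the unit ball and $\Theta$ the unit sphere. Let $\mathfrak R_T=\inf\sup_\theta\mathrm{Reg}^\theta(T)$ be the exact minimax regret, where the infimum is over all algorithms. We have no formula for $\mathfrak R_T$, and the proof does not need one.

**Theorem 8.**

*(a) Let $d\ge4$ and $0<\alpha<(d-3)/4$. There are a $\delta>0$ and an algorithm such that, for large $T$,*
$$\sup_\theta\mathrm{Reg}_h^\theta(T)\le(1-\delta)\mathfrak R_T\qquad\text{and}\qquad\sup_\theta\mathrm{Reg}^\theta(T)\le\mathfrak R_T+O(T^{-\alpha}).$$

*(b) For all $d\ge2$ and $\delta>0$, the first inequality forces $\sup_\theta\mathrm{Reg}^\theta(T)\ge\mathfrak R_T+\Omega(T^{-(d-3)/4})$.*

Hence the price of a hint can tend to zero if and only if $d\ge4$. The algorithm runs an exactly minimax algorithm and rotates its final actions slightly toward the hint. See Appendix C.

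## 7 Conclusion

With three curved directions, a learner that ignores a hint gives up a gain of order $\sqrt T$ and receives nothing of that order in return. With fewer, the trade-off is real.

Several questions remain. The two directions of Theorem 6 differ by a smoothing, and we do not know the best constant in Theorem 5. The algorithm of Theorem 8 relies on a Bayes-optimal policy and is not computationally practical. We have not proved that the price can vanish when the norm is unknown.

## Appendix A: Proofs of Regret Lower Bounds

**Lemma 9.**

1. *Identity (1) holds.*
2. *If $U$ is feasible at $\theta_0$ and $0<\tau<1$, then $U_\theta=\tau U\big(I-a^\star(\theta)\theta^\top/s(\theta)\big)$ is feasible at every $\theta$ near $\theta_0$. Moreover $U_\theta\to\tau U$ as $\theta\to\theta_0$.*
3. *The function $c$ is continuous.*
4. *There is a constant $C$ with $\|a-a^\star(\theta)\|^2\le Cr_\theta(a)$ for all $\theta\in\Theta$ and $a\in\mathcal A$.*

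*Proof.* (1) Let $\Psi(\lambda,U)=\operatorname{tr}(UG)+\int\big(r_\theta(a)-\frac12\|Ua\|^2\big)d\lambda$. Then $\max_U\Psi=J(\lambda,\theta)$. Also $\inf_\lambda\Psi$ equals $\operatorname{tr}(UG)$ for feasible $U$ and $-\infty$ otherwise. This gives "$\ge$" in (1).

Let $c'$ exceed the right side of (1). The compact sets $\{U:\Psi(\lambda,U)\ge c'\}$ have empty intersection, so finitely many of them do. The minimax theorem over mixtures of these finitely many designs gives a design with $J\le c'$.

(2) and (4). Since $r_{\theta+u}(a)\ge0$, Taylor's theorem gives, for small $u$,
$$r_\theta(a)\ge\langle u,a-a^\star(\theta)\rangle-\tfrac12\max_{0\le t\le1}u^\top H_{\theta+tu}u.\tag{3}$$
Taking $u$ to be a small fixed multiple of $a-a^\star(\theta)$ proves (4).

Put $h=a^\star(\theta_0)$ and $H=H_{\theta_0}$. Feasibility at $h$ gives $Uh=0$, hence $U_\theta\to\tau U$. Feasibility at $a^\star(\theta_0+tu)$, with $t\to0$, gives $\|UHu\|^2\le u^\top Hu$. Thus $UHU^\top\preceq I$.

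Fix $\tau'\in(\tau,1)$, so that $\tau'^2UH_\theta U^\top\preceq I$ near $\theta_0$. Let $w=U(a-a^\star(\theta))$. For $(a,\theta)$ near $(h,\theta_0)$, inequality (3) with $u=\tau'^2U^\top w$ yields
$$\tau'^2\|w\|^2\le2r_\theta(a).$$
For the remaining $a$, the gap $r_{\theta_0}(a)$ is bounded away from zero. The same inequality then holds for $\theta$ near $\theta_0$ by uniform continuity. Finally,
$$U_\theta a=\tau\big(w+Ua^\star(\theta)\,r_\theta(a)/s(\theta)\big),$$
where $Ua^\star(\theta)\to0$ and $r_\theta$ is bounded. This proves feasibility.

(3) As an infimum of continuous functions, $c$ is upper semicontinuous. Parts 1 and 2 with $G=H_\theta^{1/2}$ give lower semicontinuity. ∎

**Proof of Theorem 1.** Write $\theta(\mu)=\theta_0+T^{-1/4}\mu$. Given the actions, let $L(\mu)=T^{-1/2}\sum_tr_{\theta(\mu)}(a_t)$. This function is convex, with Hessian $H_{\theta(\mu)}$.

Let $\mu'$ minimize $L$ over a closed ball containing the support of $f$. It depends only on the actions. Put $U'=U_{\theta(\mu')}$ as in Lemma 9, and $V=T^{-1/2}\sum_ta_ta_t^\top$. First-order optimality of $\mu'$ and feasibility of $U'$ give, on this ball,
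$$\begin{aligned}L(\mu)&\ge L(\mu')+\tfrac12\|G^\top(\mu-\mu')\|^2-o(1)\\&\ge\tfrac12\operatorname{tr}(U'VU'^\top)+\tfrac12\|G^\top(\mu-\mu')\|^2-o(1).\end{aligned}\tag{4}$$
The $o(1)$ is deterministic.

Under the prior $f^2$, the posterior density $\nu$ is $f^2$ times the exponential of a quadratic with Hessian $-V$. Both $\mu'$ and $U'$ are constants under $\nu$. Integration by parts gives
$$\begin{aligned}\operatorname{tr}(U'G)&=-\mathbb E_\nu\langle G^\top(\mu-\mu'),U'\nabla\log\nu\rangle\\&\le\tfrac12\mathbb E_\nu\|G^\top(\mu-\mu')\|^2+\tfrac12\mathbb E_\nu\|U'\nabla\log\nu\|^2,\end{aligned}$$
and also $\mathbb E_\nu[\nabla\log\nu\,(\nabla\log\nu)^\top]=V-\mathbb E_\nu\nabla^2\log f^2$. Combining these with (4),
$$\mathbb E_\nu L\ge\operatorname{tr}(U'G)+\tfrac12\operatorname{tr}\big(U'\,\mathbb E_\nu[\nabla^2\log f^2]\,U'^\top\big)-o(1).$$
Now average over the data. We have $U'\to\tau U$ uniformly. The matrix $f^2\nabla^2\log f^2=2f\nabla^2f-2\nabla f\nabla f^\top$ is integrable, with integral $-4\int\nabla f\nabla f^\top$. Letting $\tau\uparrow1$ finishes the proof. ∎

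**Proof of Theorem 2.** Choose $G$ with two columns, and let $U$ attain the maximum in (1). The row space $E$ of $U$ has dimension at most two.

In dimension at most two there are functions $f_1\in C_c^\infty(E)$ that equal $1$ on the unit ball and have arbitrarily small $\int\|\nabla f_1\|^2$. For example, take $g(\log\|x\|/\log R)$, where $g$ is a smooth cutoff and $R$ is large.

Fix a bump function $f_2$ on $E^\perp$ with $f_2(0)=1$, and let $f=f_1\otimes f_2$. Let $S=\{\mu:\|G^\top\mu\|^2\le\delta\}$. The integral $\int_Sf^2$ has a positive lower bound independent of $f_1$. So we can choose $f_1$, normalize $f$, and then choose $\delta'>0$ such that
$$\frac\delta2\int_Sf^2>\delta'+2\int\|U\nabla f\|^2.$$
Let $K$ bound the support of $f$. On that support $\sqrt T\,r_h=\frac12\|G^\top\mu\|^2+o(1)$. The hypothesis therefore gives $\mathrm{Reg}/\sqrt T\le c(\theta_0)-\delta/2+o(1)$ on its intersection with $S$.

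If $\mathrm{Reg}/\sqrt T\le c(\theta_0)+\delta'$ held throughout, the average in Theorem 1 would be at most $c(\theta_0)+\delta'-\frac\delta2\int_Sf^2+o(1)$. This contradicts Theorem 1. ∎

## Appendix B: Proofs of Regret Upper Bounds

**Proof of Theorem 3.**

*Exploration.* Fix $\varepsilon\in(0,1)$. By continuity and compactness, $\Theta$ is covered by finitely many open sets, on each of which a single design has $J(\lambda,\theta)\le c(\theta)+\varepsilon$. Play a basis contained in $\mathcal A$ for $\lceil T^{1/4}\rceil$ rounds per vector. The resulting pilot estimate has error below any fixed constant, except with probability $o(1/T)$. It therefore selects such a design $\lambda$. We condition on the pilot.

Play each $a$ for $\lceil\lambda(a)\sqrt T\rceil$ rounds. The least-squares estimate from these rounds is $\hat\theta=\theta+T^{-1/4}Z$. Here $Z$ is a centered Gaussian whose covariance tends to $\Sigma=V_\lambda^{-1}$. Commit to the best action for $\hat\theta+T^{-1/4}\gamma$, where $\gamma$ is a bounded function of the data.

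Uniformly on $\Theta$ we have $r_\theta(a^\star(\theta+u))=\frac12u^\top H_\theta u+o(\|u\|^2)$. Hence
$$\mathrm{Reg}^\theta(T)/\sqrt T=J(\lambda,\theta)+\mathbb E\big[\langle H_\theta Z,\gamma\rangle+\tfrac12\gamma^\top H_\theta\gamma\big]+o(1).\tag{5}$$
Taking $\gamma=0$ and letting $\varepsilon\to0$ slowly with $T$ gives an efficient algorithm.

*A covariance bound.* Suppose the rank is at least three. Choose $P\in\mathbb R^{3\times d}$ and closed balls $B_1\subset B_2\subset B_3\subset B_4\subset\Theta$, centered at $\theta_0$ with increasing radii, such that $PH_\theta$ has rank three on $B_4$. Let $K_\theta=PH_\theta\Sigma H_\theta P^\top$. We claim that $K_\theta$ and $K_\theta^{-1}$ are bounded at the true parameter $\theta\in B_4$, independently of $\varepsilon$.

The bound on $K_\theta$ follows from $\operatorname{tr}(H_\theta\Sigma)\le2c(\theta)+2$. For the inverse, take $w\perp\theta$ and let $v=w-\theta\langle a^\star,w\rangle/s(\theta)$. Then $v\perp a^\star$, so Lemma 9(4) gives
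$$v^\top V_\lambda v\le C\|v\|^2\int r_\theta\,d\lambda\le C'\|w\|^2.$$
By Cauchy–Schwarz, $\|w\|^4=\langle v,w\rangle^2\le C'\|w\|^2\,w^\top\Sigma w$. The range of $H_\theta$ lies in $\theta^\perp$, so the claim follows.

*Shrinkage.* If the pilot estimate lies in $B_2$ and $\hat\theta\in B_4$, set
$$y=T^{1/4}P\big(a^\star(\hat\theta)-h\big),\qquad g(y)=-\frac{\eta\,y}{1+\|y\|^2},\qquad\gamma=P^\top K_{\hat\theta}^{-1}g(y).$$
Otherwise set $\gamma=0$. Up to negligible events, shrinkage is used for every $\theta\in B_1$ and for no $\theta\notin B_3$.

Let $y_\theta=T^{1/4}P(a^\star(\theta)-h)$. Then $y=y_\theta+PH_\theta Z+o_P(1)$, uniformly in $\theta$. As $g$ is bounded and Lipschitz, we may evaluate (5) with $y=y_\theta+PH_\theta Z\sim N(y_\theta,K_\theta)$.

Gaussian integration by parts turns $\mathbb E\langle H_\theta Z,\gamma\rangle$ into $\mathbb E\operatorname{div}g(y)$. In three dimensions, $\operatorname{div}g\le-\eta/(1+\|y\|^2)$. So the expectation in (5) is at most
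$$-(\eta-C\eta^2)\,\mathbb E\frac1{1+\|y\|^2}+o(1),$$
with $C$ independent of $\varepsilon$. Fix $\eta=1/(2C)$. The main term is negative, so the algorithm remains efficient as $\varepsilon\to0$.

Let $\theta\in B_1$. If $\sqrt T\,r_h\le1$, then $y_\theta$ is bounded by Lemma 9(4), and the gain is at least a positive constant. Otherwise $Tr_h>\sqrt T$. In both cases $\mathrm{Reg}_h^\theta(T)\le(c(\theta)-2\delta)\sqrt T$ for a fixed $\delta>0$ and large $T$. Continuity of $c$ finishes the proof. ∎

**Proof of Lemma 4.** Let $\rho=\|\theta\|$ and $\varepsilon=T^{-1/6}$. Play each coordinate vector $\lceil T^{2/5}\rceil$ times to get an estimate $\tilde\theta$. Except with probability $o(1/T)$, we have $\|\tilde\theta-\theta\|\le\varepsilon$. We condition on such an estimate. Put $\hat\rho=\|\tilde\theta\|$ and $\tilde a=\tilde\theta/\hat\rho$, so that $\|\tilde a-a^\star\|\le8\varepsilon$.

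If $\|\tilde a-h\|\le9\varepsilon$, let $x=h$ and use the given procedure. Otherwise let $x=\tilde a$ and use the plain one. In both cases $\|x-a^\star\|\le17\varepsilon$. We simulate the game in $x^\perp$ with
$$\mu=T^{1/4}\hat\rho^{-1/2}P_x^\perp\theta.$$

*Queries.* Let $m=\lceil T^{2/3}\rceil$ and define $\beta>0$ by $2m\beta^2=\sqrt T/\hat\rho$. To answer a query $p$, play each of the actions $(1-\beta^2\|p\|^2)^{1/2}x\pm\beta p$ for $m$ rounds. The difference of the two reward sums, divided by $\sqrt{2m}$, is exactly $\langle\mu,p\rangle+N(0,1)$. The regret is at most
$$2m\,r_\theta(x)+m\rho\beta^2\|p\|^2(1+\beta^2)=\tfrac12\|p\|^2\sqrt T+O(T^{1/3}).$$

*Output.* Commit to the normalization of $x+T^{-1/4}\hat\rho^{-1/2}\hat\mu$. The optimal action is the normalization of $x+P_x^\perp\theta/\langle\theta,x\rangle$. That vector is within $O(\varepsilon^2)$ of $x+T^{-1/4}\hat\rho^{-1/2}\mu$. Normalization is $1$-Lipschitz on vectors of norm at least one. So committing costs at most
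$$\frac\rho{2\hat\rho}\sqrt T\,\big(\|\hat\mu-\mu\|+O(T^{-1/12})\big)^2.$$

The total expected regret is thus $\sqrt T$ times the risk of the procedure used, plus $O(T^{5/12})$. In the first case $\mu=(1+O(\varepsilon))\mu_T(\theta)$, so $F(\mu)=F(\mu_T(\theta))+o(1)$. In the second case $\|a^\star-h\|\ge\varepsilon$. Then $\|\mu_T(\theta)\|\to\infty$, and $n\le F(\mu_T(\theta))+o(1)$. ∎

The next lemma is used for Theorems 5 and 7. From here to the end of Appendix B, the constants $C$ and $c_0$ are universal.

Let $\omega=\|\mu\|^2/n$. Imagine that all $n$ answers in Algorithm 1 are generated, whether or not it stops. Let $W$ be the total payment for making all queries and outputting the estimate in step 3.

**Lemma 10.** *Let $n\ge25$.*

1. *$\mathbb EW\le n-\dfrac{(n-2)^2}{2n(1+\omega)}$ and $\operatorname{Var}W\le Cn$.*
2. *Let $k\le\sqrt n$ be even and $S=\frac1k\sum_{j\le k}X_j^2$. For $u\le1$, $\Pr(S\le u(1+\omega))\le3(ue^{1-u})^{k/2}$. For $u\ge1$, the same bound holds for $\Pr(S\ge u(1+\omega))$.*

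*Proof.* (1) We have $X\sim N(\mu,I)$. The James–Stein risk is $n-(n-2)^2\,\mathbb E\|X\|^{-2}$, and Jensen's inequality gives the first claim. As a function of $X$,
$$\|\nabla W\|\le\big(1+n/\|X\|^2\big)\big(\|X-\mu\|+n/\|X\|\big).$$
Negative moments of $\|X\|$ are largest at $\mu=0$. The Gaussian Poincaré inequality now gives the second claim.

(2) We follow Diaconis and Freedman (1987). The vector $(\langle\mu,p_j\rangle)_j$ is $\sqrt\omega$ times a uniform point on the sphere of radius $\sqrt n$. The first $k$ coordinates of that point have density
$$\frac{\Gamma(n/2)}{(\pi n)^{k/2}\,\Gamma((n-k)/2)}\Big(1-\frac{\|x\|^2}n\Big)_+^{(n-k-2)/2}.$$
The prefactor is at most $(2\pi)^{-k/2}$. The ratio to the standard Gaussian density peaks at $\|x\|^2=k+2$, where it is at most $e^{(k+2)^2/(2n)}\le3$. So probabilities are at most three times those for independent $X_j\sim N(0,1+\omega)$. Apply the Chernoff bound for $\chi_k^2$. ∎

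**Proof of Theorem 5.** We show that some procedure has
$$\mathcal R(\mu)\le\min\{n,\ n\omega/2+C\}.$$
For this choice of $F$, the proof of Lemma 4 gives the stated error term. For $n$ below an absolute constant, the plain procedure suffices.

For larger $n$, use Algorithm 1. Let $A$ be the event that it stops early, and $N$ the number of queries. Its payment is
$$\mathbf 1_A\,(N+n\omega)/2+\mathbf 1_{A^c}W.$$
Lemma 10(2) gives three estimates.

- If $\omega\le1.7$, the last checkpoint alone gives $\Pr(A^c)\le3e^{-c_0\sqrt n}$.
- If $\omega\ge1.9$, put $u=2.85/(1+\omega)$. For a large enough constant $i_0$,
$$\Pr(A)\le\sum_{i\ge i_0}3(ue^{1-u})^{8^i/2}\le\frac1{4(1+\omega)^2}.$$
- If $\omega\le2$, then $\mathbb E[N\mathbf 1_A]\le C$. Indeed, stopping at a checkpoint $i>i_0$ requires $S_{i-1}-S_i>2^{-i}$. One of these two averages then differs from $1+\omega$ by at least $2^{-i-1}$. This has probability at most $Ce^{-c_02^i}$, which is summable against $8^i$.

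For $\omega\le1.7$, the first and third estimates and Cauchy–Schwarz give $\mathcal R\le n\omega/2+C$.

For $1.7\le\omega\le2$, we have $1-\frac1{2(1+\omega)}\le\frac\omega2-0.03$. So $\mathbb EW\le n\omega/2-0.02n$ for large $n$. The inequality $(x-a)_+\le x^2/(4a)$ gives
$$\mathbb E(W-n\omega/2)_+\le\frac{\operatorname{Var}W}{0.08\,n}\le C.$$
With the third estimate, again $\mathcal R\le n\omega/2+C$. In particular, $\mathcal R\le n$ for $\omega\le1.9$ and large $n$.

For $\omega\ge1.9$, the second estimate gives
$$\mathcal R\le\mathbb EW+\Pr(A)\,\frac{n(1+\omega)}2\le n-\frac{(n-2)^2}{2n(1+\omega)}+\frac n{8(1+\omega)}<n.$$
Since $n\le n\omega/2$ for $\omega\ge2$, all cases are covered. ∎

**Proof of Theorem 6.** Apply Theorem 1 at $\theta_0=h/2$, with $G=\sqrt2\,P_h^\perp$ and $U=\tau P_h^\perp/\sqrt2$, where $0\le\tau\le1$. Note that $\mu_T(\theta_0+T^{-1/4}\mu)\to\sqrt2\,P_h^\perp\mu$ uniformly on compact sets.

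Use a product prior under which $\sqrt2\,P_h^\perp\mu$ has density $f^2$, where $f\in C_c^\infty(\mathbb R^n)$. The average of $\mathrm{Reg}/\sqrt T$ is then at least
$$\tau n-2\tau^2\int\|\nabla f\|^2-o(1).\tag{6}$$
Taking $\tau=1$ proves the necessity of (2).

Conversely, (2) forces $D(\infty)\le0$, as one sees by testing a wide $f$ supported far away. The Allegretto–Piepenbrink theorem (Cycon et al., 1987, Chapter 2) says that (2) implies the existence of a positive solution of $2\Delta f+Df=0$ on $\mathbb R^n$. By Harnack's inequality and interior Schauder estimates, $\gamma=2\nabla f/f$ is bounded and has bounded derivatives.

Query an orthonormal basis and output $X+\gamma(X)$. By Stein's identity the risk is
$$n+\mathbb E\big[\operatorname{div}\gamma(X)+\tfrac12\|\gamma(X)\|^2\big]=n+2\,\mathbb E\frac{\Delta f(X)}{f(X)}=n-\mathbb ED(X).$$
Lemma 4 finishes the proof. ∎

**Proof of Theorem 7.** (a) In (6), take $f$ supported in the open ball of radius $\sqrt{2zn}$. The infimum of $\int\|\nabla f\|^2$ is the first Dirichlet eigenvalue $j^2/(2zn)$. Here $j$ is the first positive zero of the Bessel function $J_{n/2-1}$, and $j\sim n/2$. As $n\to\infty$, the bound (6) divided by $n$ therefore tends to $\tau-\tau^2/(4z)$. Choosing $\tau=\min\{1,2z\}$ gives $\Phi(z)$.

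(b) We may assume that $n$ is large. Make the first $k$ queries of Algorithm 1, where $k$ is the largest even integer at most $\sqrt n$. Compute $S$ as in Lemma 10.

If $S>\log n$, go to step 3 of Algorithm 1. Otherwise set $w=1/\max\{1,S-1\}$. Query $\sqrt{1-w}\,p_j$ afresh for every $j$, and output $\sqrt{1-w}$ times the vector of answers. This second branch has conditional risk
$$k/2+n\,(1-w+w^2\omega/2).$$
At $w=1/\max\{1,\omega\}$, the bracket equals $\Phi(\omega/2)$.

Suppose $1+\omega\le2\log n$. Then $|S-1-\omega|\le n^{-1/8}$ except with probability $o(n^{-2})$, and the exceptional event contributes $o(1)$. Outside it, the second branch has risk $n\Phi(\omega/2)+O(n^{7/8}\log n)$. The first branch is taken only if $\omega\ge\log n-2$. In that case $\mathbb EW\le n\Phi(\omega/2)+O(n/\log^2n)$, while $\mathbb E|W-\mathbb EW|=O(\sqrt n)$. Hence
$$\mathcal R\le n\Phi(\omega/2)+O(n/\log^2n)<n.$$

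Suppose instead that $1+\omega>2\log n$. By Lemma 10(2), the second branch has probability $o(1)\cdot(1+\omega)^{-2}$. Its risk is at most $2n(1+\omega)$. Lemma 10(1) then gives
$$\mathcal R<n\le n\Phi(\omega/2)+Cn/\log n.$$
Now apply Lemma 4. ∎

## Appendix C: Proof of Theorem 8

Constants in this appendix may depend on $d$ and $\alpha$. Put $\sigma=T^{-1/4}$ and $\ell(a)=1-\langle\theta,a\rangle$. For unit vectors $x,x'$ and $\|a\|\le1$,
$$\tfrac12\|x-a\|^2\le1-\langle x,a\rangle\le2(1-\langle x,x'\rangle)+2(1-\langle x',a\rangle).\tag{7}$$
We write $X=O_*(a)$ if $\|X\|_{L^p}\le C_pa$ for every finite $p$. By Hölder's inequality, such bounds multiply. Their constants never depend on the parameters $k,\Lambda,\varepsilon$ introduced below.

### C.1 The Minimax Algorithm

Backward induction gives a deterministic Bayes-optimal algorithm for the uniform prior on the sphere. Let $A^\star$ run it in a uniformly random orthonormal frame, which we include in the history $\mathcal F_0$.

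Then $A^\star$ is Bayes-optimal and has constant regret, so this regret equals $\mathfrak R_T$. Rotation-invariant quantities have the same law under the prior as under any fixed $\theta$. Theorem 5 gives $\mathfrak R_T=O(\sqrt T)$.

Let $m_t=\mathbb E[\theta\mid\mathcal F_t]$ and $x_t=m_t/\|m_t\|$. If $m_t=0$, let $x_t$ be the first frame vector.

**Lemma 11.** *The following hold for large $T$.*

1. *For $t\ge T/2$, we have $\ell(x_t)=O_*(\sigma^2)$ and $\mathbb E\|P_\theta^\perp x_t\|^2\ge c_1\sigma^2$, where $c_1>0$. In particular, $\mathfrak R_T=\Omega(\sqrt T)$.*
2. *For each integer $k\ge2$ there is an $N$ with $\lfloor T/k^k\rfloor\le N\le T/2$ such that*
$$\zeta=\frac1N\sum_{t>T-N}\big(1-\langle x_{T-N},a_t\rangle\big)$$
*satisfies $\zeta=O_*(\sigma^2)$ and $\mathbb E\zeta\le C\sigma^2/k$.*

*Proof.* We use the Garsia–Neveu inequality (Dellacherie and Meyer, 1982, Chapter VI). It states that if $A_t$ is predictable and increasing from zero, and $\mathbb E[A_T-A_t\mid\mathcal F_t]\le\mathbb E[\Xi\mid\mathcal F_t]$ for all $t$, then $\|A_T\|_{L^p}\le p\|\Xi\|_{L^p}$.

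(1) Let $\bar\ell_t=\mathbb E[\ell(a_t)\mid\mathcal F_{t-1}]$. Restarting $A^\star$ is always an option, so the conditional expected future regret is at most $\mathfrak R_T$. Hence $\sum_t\bar\ell_t=O_*(\sqrt T)$. Moreover,
$$\sum_t(\ell(a_t)-\bar\ell_t)=\sum_t(1-y_t-\bar\ell_t)+\sum_t\xi_t.$$
Each sum on the right is a martingale with $O_*(1)$ increments. So $\sum_t\ell(a_t)=O_*(\sqrt T)$.

By (7), the average of the first $t\ge T/2$ actions is within $O_*(\sigma)$ of $\theta$. The posterior mean has at most twice its $L^p$ error, and normalizing at most doubles the error again. Thus $\ell(x_t)=O_*(\sigma^2)$.

By symmetry, $\mathbb E_\theta x_t=\lambda\theta$, where $\lambda=1-O(\sigma^2)$ does not depend on $\theta$. Differentiating along $n$ orthonormal tangent directions and summing gives
$$n\lambda=\mathbb E\Big\langle P_\theta^\perp x_t,\sum_{j\le t}\xi_jP_\theta^\perp a_j\Big\rangle\le\big(2\mathfrak R_T\,\mathbb E\|P_\theta^\perp x_t\|^2\big)^{1/2}.$$
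This is the lower bound. The bound on $\mathfrak R_T$ follows from $\mathbb E\ell(a_{t+1})\ge\mathbb E\ell(x_t)$.

(2) The sequence $g_t=\mathbb E\ell(x_t)$ is nonincreasing. Consider the times $T-\lfloor T/k^j\rfloor$ for $1\le j\le k+1$. Two consecutive ones, $t_0<t_1$, satisfy $g_{t_0}-g_{t_1}\le C\sigma^2/k$. Let $N=T-t_0$ and $x=x_{t_0}$, so that $T-t_1\le N/k$.

After time $t_0$, playing $x$ to the end is always an option. The Garsia–Neveu inequality with $\Xi=N\ell(x)$ gives $\sum_{t>t_0}\bar\ell_t=O_*(N\sigma^2)$. By (7),
$$1-\langle x,a_t\rangle\le2\bar\ell_t+2\,\mathbb E[\ell(x)\mid\mathcal F_{t-1}].$$
So $\zeta=O_*(\sigma^2)$. By the same comparison, the rounds after $t_1$ contribute at most $C\sigma^2/k$ to $\mathbb E\zeta$.

For an $\mathcal F_{t_1}$-measurable action $a$,
$$\mathbb E\ell(a)-g_{t_1}=\mathbb E\big[\|m_{t_1}\|(1-\langle x_{t_1},a\rangle)\big].$$
Since $1-\|m_{t_1}\|=O_*(\sigma^2)$, it follows that
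$$\mathbb E(1-\langle x_{t_1},a\rangle)\le2(\mathbb E\ell(a)-g_{t_1})+O(\sigma^4).$$
Apply this to $x$ and to each $a_t$ with $t_0<t\le t_1$. Optimality gives
$$\sum_{t_0<t\le t_1}(\mathbb E\ell(a_t)-g_{t_1})\le Ng_{t_0}-(t_1-t_0)g_{t_1}\le CN\sigma^2/k.$$
Now (7) with $x'=x_{t_1}$ gives $\mathbb E\zeta\le C\sigma^2/k$. ∎

### C.2 The Modified Algorithm

Let $\beta=1+2\alpha$, so that $1<\beta<n/2$. For $\Lambda\ge1$ and $0<\varepsilon\le1/\Lambda$, define
$$b=\Lambda\sigma^2,\qquad\psi(y)=\varepsilon(1+y/b)^{-\beta}.$$
Run $A^\star$ until time $t_0=T-N$, and set
$$x=x_{t_0},\quad q_x=1-\langle h,x\rangle,\quad\psi_x=\psi(q_x),\quad B=hx^\top-xh^\top,\quad Q=e^{\psi_xB}.$$
The matrix $Q$ is a rotation that moves $x$ toward $h$.

From then on, when $A^\star$ proposes $a_t$, play $Qa_t$ and report the reward $y_t-\langle x,(Q-I)a_t\rangle$ to $A^\star$. There is one exception. Once a proposal would push $\sum_{t>t_0}(1-\langle x,a_t\rangle)$ above $N\sigma^2/\psi_x$, play $Qx$ in that round and all later ones.

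Fix $\theta$. Write $q=1-\langle\theta,h\rangle$, $\psi=\psi(q)$, $e=\theta-x$ and $l=\ell(x)$. The reported rewards are those of the parameter $\theta+w$, where $w=(Q^\top-I)e$.

All expectations below refer to the *unmodified* run of $A^\star$. With sums over $t>t_0$, define
$$\bar a=\frac1N\sum a_t,\qquad v=\bar a-x,\qquad Z=\sum\xi_ta_t,\qquad L=\exp\Big(\langle w,Z\rangle-\tfrac12\sum\langle w,a_t\rangle^2\Big).$$
Let $\tilde v$ be $\frac1N\sum(a_t-x)$, summed only over the rounds before the exception applies. By a change of measure, the modified algorithm has regret $\mathfrak R_T-N\Gamma$, where
$$\Gamma=\mathbb E\big[\langle\theta,Qx\rangle+L\langle\theta,Q\tilde v\rangle-\langle\theta,\bar a\rangle\big].$$

**Step 1: Sizes.** Lemma 11 and (7) give
$$\|e\|,\|v\|=O_*(\sigma),\qquad\langle\theta,v\rangle=\langle e,v\rangle-\zeta=O_*(\sigma^2),\qquad\|Z\|=O_*(\sigma^{-2}).$$
By (7), the ratio $(b+q_x)/(b+q)$ and its inverse are at most $2(1+l/\sigma^2)$. So $\psi_x=O_*(\psi)$ and $1/\psi_x=O_*(1/\psi)$.

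Put $\kappa=\psi\sqrt{b+q}/\sigma$. It satisfies
$$\psi^2\le\kappa^2\le\varepsilon\Lambda\psi\le\psi\le1.\tag{8}$$
Since $\|B\|\le\sqrt{2q_x}$, the angle $\varphi=\psi_x\|B\|$ is $O_*(\sigma\kappa)$. Hence $\chi=\sqrt T\,\varphi\|e\|$ is $O_*(\kappa)$. Note that $\sum\langle w,a_t\rangle^2\le\chi^2$, and that $\chi$ is determined at time $t_0$.

**Step 2: Linearization.** Define
$$Y=\langle x,\bar a\rangle\theta-\langle x,\theta\rangle\bar a+\langle\theta,v\rangle\big(\langle x,Z\rangle e+lZ\big).$$
This vector is orthogonal to $x$, has norm $O_*(\sigma)$, and does not involve $h$. Direct calculation gives
$$\langle h,Y\rangle=\langle\theta,B\bar a\rangle-\langle Be,Z\rangle\langle\theta,v\rangle.$$
We claim that
$$\Gamma=\mathbb E[\psi_x\langle h,Y\rangle]+O(\sigma^2\kappa^2).\tag{9}$$

Let $\tilde\zeta=-\langle x,\tilde v\rangle$, so that $\tilde\zeta\le\min\{\zeta,\sigma^2/\psi_x\}$. Since $\|\tilde v\|^2\le2\tilde\zeta$,
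$$|\langle\theta,Q\tilde v\rangle|\le\tilde\zeta+(\|e\|+\varphi)\|\tilde v\|\le C(\tilde\zeta+l+\varphi^2).$$
The same bound holds with $v,\zeta$ in place of $\tilde v,\tilde\zeta$.

*On the event $\chi>1$.* Bound its indicator by $\chi^4$ and use $\mathbb E[L\mid\mathcal F_{t_0}]=1$. The term containing $L$ contributes $O(\sigma^2\kappa^4/\psi)$, which is $O(\sigma^2\kappa^2)$ by (8). The remaining terms in (9) are $\langle\theta,(Q-I)x\rangle$, $\langle\theta,v\rangle$ and $\psi_x\langle h,Y\rangle$. Each is $O_*(\sigma^2)$, so each also contributes $O(\sigma^2\kappa^2)$.

*On the event $\chi\le1$.* Given $\mathcal F_{t_0}$, the variable $\langle w,Z\rangle$ is $\chi$-sub-Gaussian. So the conditional $L^2$ norms of $L-1$ and of $L-1-\langle w,Z\rangle$ are $O(\chi)$ and $O(\chi^2)$.

We have $\tilde v\ne v$ only if $(\zeta\psi_x/\sigma^2)^2>1$. Replacing $\tilde v$ by $v$ therefore costs $O(\sigma^2\psi^2)$. The integrand of $\Gamma$ then becomes
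$$\langle\theta,(Q-I)\bar a\rangle+(L-1)\langle\theta,v\rangle+(L-1)\langle\theta,(Q-I)v\rangle.$$
The last term contributes $O(\sigma^2\kappa^2)$. Since $\|Q-I-\psi_xB\|\le\varphi^2$, we may replace $Q-I$ by $\psi_xB$ in the first term. We may likewise replace $L-1$ by $\langle w,Z\rangle$, and then by $-\psi_x\langle Be,Z\rangle$, in the second. Each replacement costs $O(\sigma^2\kappa^2)$. This proves (9).

**Step 3: The Stein gain.** Split $Y=Y_0+Y_1$, where $Y_0=P_x^\perp\theta$. Write $h=(1-q)\theta+\varsigma u$, where $u\perp\theta$ is a unit vector and $\varsigma^2\le2q$. Let $X=\langle u,x\rangle$ and $\varrho^2=\|P_\theta^\perp x\|^2$.

Given $l$, the variable $X$ is symmetric with second moment $\varrho^2/n$. Also
$$q_x-q=(1-q)l-\varsigma X,\qquad\langle h,Y_0\rangle=(1-q)\varrho^2-(1-l)\varsigma X.$$
Both expressions are $O_*(\sigma\sqrt{b+q})$. Taylor's theorem gives
$$\psi_x=\psi+\psi'(q)(q_x-q)+O_*\big(\psi\sigma^2/(b+q)\big).$$
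Therefore
$$\begin{aligned}\mathbb E[\psi_x\langle h,Y_0\rangle]&=\mathbb E\varrho^2\,\Big[(1-q)\psi+\frac{\varsigma^2\psi'(q)}n\Big]+O\big(\psi\sigma^2\Lambda^{-1/2}\big)\\&\ge\psi\sigma^2\Big[c_1\Big(1-\frac{2\beta}n\Big)-Cq-C\Lambda^{-1/2}\Big].\end{aligned}$$
This is the step that needs $\beta<n/2$.

**Step 4: The effect on later observations.** We have
$$\|Y_1\|\le2\|v\|+2|\langle\theta,v\rangle|\,\|Z\|\,\|e\|.$$
Interpolating between the two bounds of Lemma 11(2) gives $\|Y_1\|_{L^2}\le\eta_k\sigma$, where $\eta_k\to0$ as $k\to\infty$.

Since $Y_1\perp x$,
$$\langle h,Y_1\rangle=(1-q)\langle e,Y_1\rangle+\varsigma\langle u,Y_1\rangle.$$
Symmetry about $\theta$ gives $\mathbb E\langle u,Y_1\rangle=0$. Moreover $\varsigma(\psi_x-\psi)=O_*(\psi\sigma)$. Hence
$$\big|\mathbb E[\psi_x\langle h,Y_1\rangle]\big|\le C\eta_k\,\psi\sigma^2.$$

**Proof of part (a).** Choose $k$ and $\Lambda$ large, and then $\varepsilon$ small. By (8), (9) and Steps 3 and 4, there is a $c_2>0$ such that
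$$\mathrm{Reg}^\theta(T)\le\mathfrak R_T-N\sigma^2\psi(q)\,(c_2-Cq).$$
This exceeds $\mathfrak R_T$ only if $q>c_2/C$. In that range $\psi(q)=O(\sigma^{2\beta})$, so the excess is $O(T\sigma^{2+2\beta})=O(T^{-\alpha})$.

If $q\le\sigma^2$, the saving is $\Omega(\sqrt T)$. If $q>\sigma^2$, then $Tr_h=Tq>\sqrt T$. In both cases $\mathrm{Reg}_h^\theta(T)\le\mathfrak R_T-\Omega(\sqrt T)$. Since $\mathfrak R_T=O(\sqrt T)$, this is at most $(1-\delta)\mathfrak R_T$ for some $\delta>0$. ∎

**Proof of part (b).** Under the uniform prior, every algorithm has average regret at least $\mathfrak R_T$. On the cap $\{Tq\le\delta\mathfrak R_T/2\}$, the hypothesis bounds the regret by $(1-\delta/2)\mathfrak R_T$.

Since $\mathfrak R_T=\Omega(\sqrt T)$, this cap has measure $\Omega(T^{-n/4})$. The worst-case regret must therefore exceed $\mathfrak R_T$ by $\Omega(T^{1/2-n/4})=\Omega(T^{-(d-3)/4})$. ∎
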